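# Convergence of ADMM for Nonsmooth Nonlinear Matrix Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear matrix decomposition (NMD) fits $f(WH)$ to a matrix $X$, where $W$ and $H$ are low-rank factors and $f$ acts entrywise. Awari, Gillis and Vandaele designed an alternating direction method of multipliers (ADMM) for twelve NMD models. They proved subsequential convergence for a fixed penalty parameter and a Lipschitz smooth objective, a hypothesis that none of the twelve models meets. We prove a convergence theorem that covers all twelve, without smoothing, and allows adaptive, non-monotone penalties $\rho_k$. For large enough penalties, the iterates are bounded and the stationarity residual obeys a nonasymptotic bound. If $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$, every limit point of the factors is stationary, and neither condition can be dropped. If $\rho_k$ grows linearly, the whole sequence of factors converges. The updates are the original ones, apart from a proximal safeguard that acts only when a factor is nearly rank deficient.

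## 1. Introduction

Low-rank models describe a matrix $X\in\mathbb R^{m\times n}$ through two factors, $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$. For sparse or bounded data, a much smaller rank often suffices when the product is passed through an entrywise nonlinearity, so that $X\approx f(WH)$ [2]. Given a separable loss $d$, let $\ell(T)=d(X,f(T))$. We study the regularized NMD problem

$$\min_{W,H}\ F(W,H):=\ell(WH)+\frac\mu2\big(\|W\|^2+\|H\|^2\big),\tag{1}$$

where $\mu>0$ and $\|\cdot\|$ is the Frobenius norm.

Awari, Gillis and Vandaele [1] apply ADMM to the splitting $T=WH$. They treat four nonlinearities (ReLU, square, MinMax and modulus) and three losses (Frobenius, $\ell_1$ and Kullback–Leibler, or KL). Their convergence theorem [1, Theorem S1] assumes that $\ell\ge0$ has an $L$-Lipschitz gradient and that the penalty is a constant $\rho>2L$. It shows that the iterates are bounded, that $T^k-W^kH^k\to0$, and that all limit points are stationary. They leave open the extension to their nonsmooth models and to adaptive penalties.

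**Contributions.** We obtain both extensions, with a stronger conclusion.

- Theorem 1 covers all twelve models, with or without missing data. It gives boundedness, a complexity bound, stationarity of the limit points, and convergence of the whole sequence $(W^k,H^k,T^k)$.
- Theorem 2 shows that, for eight of the models, linearly growing penalties give convergence from every starting point, however small the initial penalty is.
- Corollary 1 gives conditions under which the safeguard can be omitted, so that the updates are exactly those analyzed in [1].
- Proposition 1 shows that $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$ are both needed. In particular, the fixed-penalty statement of [1] does not extend to all of its nonsmooth models.

**Outline.** Section 2 reviews related results and Section 3 describes the obstacles. Section 4 states the algorithm, and Section 5 contains the analysis.

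## 2. Background on nonconvex ADMM

Most analyses of nonconvex ADMM bound the multiplier step by a primal step, using a smooth last block. This is done in [3] for linear constraints, in [4] for multiaffine constraints, and in [1]. The framework of [5] allows a nonsmooth function of a nonlinear map, but requires a surjective Jacobian. The map $(W,H)\mapsto WH$ does not have one when $r<\min(m,n)$.

Two recent works avoid the smooth block when the coupling is linear. Yuan [6] smooths a convex Lipschitz last block and increases the penalty. Lin, Yang, Chen and Ma [7] keep the penalty fixed, assuming a Lipschitz, prox-regular nonsmooth term and a subtransversality condition. Neither allows the concave kinks of NMDs. Such kinks are allowed in the asymptotic theory of [8], which concerns Lagrangian methods with subgradient steps. For the ReLU model with the Frobenius loss, a convergent algorithm for a latent reformulation is given in [9].

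Our approach is closer to work on the subgradient method. Measuring time by the sum of the step sizes is classical; see [10]. Trapping the iterates below a noncritical level follows Josz and Lai [11]. Lai and Song [12] proved that bounded subgradient sequences with steps of order $1/k$ converge, for functions definable in polynomially bounded o-minimal structures. Chzhen and Schechtman [13] obtained rates. Both papers follow the iterates across the strata of a Lipschitz stratification. Our Lemma 4 is an elementary counterpart of that idea for kinks on coordinate hyperplanes.

## 3. Motivations

Three features of NMDs call for a new analysis.

a) *The objectives are irregular.* For $x>0$, the function $(x-\max(0,t))^2$ is not weakly convex. The function $|x-|t||$ has both convex and concave kinks. The KL loss can be infinite.

b) *The multipliers can oscillate forever* (Proposition 1). Their increments need not tend to zero, so the decrease argument of [1] breaks down. We will measure progress over many iterations at once.

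c) *ADMM is not a subgradient method.* Its multiplier is attached to $T^k$ rather than to $W^kH^k$. Its step contains a difference of multipliers that is as large as the step itself. Its alternating updates induce a nonsymmetric, state-dependent preconditioner. Hence [12, 13] do not apply.

## 4. ADMM for NMD

We use the regularized augmented Lagrangian of [1],

$$\widetilde L_\rho(W,H,T,\Lambda)=\ell(T)+\langle\Lambda,T-WH\rangle+\frac\rho2\|T-WH\|^2+\frac\mu2\big(\|W\|^2+\|H\|^2\big).$$

### 4.1. Updating the variables

Fix a tolerance $\varepsilon\ge0$. For a positive semidefinite matrix $S$, let

$$e(S)=\max\big(0,\varepsilon-\lambda_{\min}(S)\big),\qquad [S]=S+e(S)I\succeq\varepsilon I.$$

The iteration is

$$\begin{aligned}
W^{k+1}&=\operatorname*{argmin}_W\ \widetilde L_{\rho_k}(W,H^k,T^k,\Lambda^k)+\tfrac{\rho_k}2\,e\big(H^kH^{k\top}\big)\|W-W^k\|^2,\\
H^{k+1}&=\operatorname*{argmin}_H\ \widetilde L_{\rho_k}(W^{k+1},H,T^k,\Lambda^k)+\tfrac{\rho_k}2\,e\big(W^{k+1\top}W^{k+1}\big)\|H-H^k\|^2,\\
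T^{k+1}&\in\operatorname*{argmin}_T\ \widetilde L_{\rho_k}(W^{k+1},H^{k+1},T,\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k+\rho_k\big(T^{k+1}-W^{k+1}H^{k+1}\big).
\end{aligned}\tag{2}$$

Ties in the $T$-update are broken arbitrarily. For $\varepsilon=0$, these are the updates of [1, Theorem S1]. For $\varepsilon>0$, they differ from them only when a Gram matrix has an eigenvalue below $\varepsilon$. An iteration still costs $O(mnr)$ operations.

We write

$$\eta_k=1/\rho_k,\quad Z^k=(W^k,H^k),\quad A^k=W^kH^k,\quad R^k=T^k-A^k,\quad D^k=R^k+\eta_k\Lambda^k,$$

and $\Delta W^k=W^{k+1}-W^k$, with the same notation for the other variables. The optimality conditions of the factor updates are

$$\begin{aligned}
\Delta W^k\big([H^kH^{k\top}]+\mu\eta_kI\big)&=D^kH^{k\top}-\mu\eta_kW^k,\\
\big([W^{k+1\top}W^{k+1}]+\mu\eta_kI\big)\Delta H^k&=W^{k+1\top}\big(D^k-\Delta W^kH^k\big)-\mu\eta_kH^k.
\end{aligned}\tag{3}$$

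The multiplier update gives

$$R^{k+1}=\eta_k\Delta\Lambda^k,\qquad D^k=\eta_k\Lambda^{k+1}+R^k-R^{k+1}.\tag{4}$$

The residuals in the last identity telescope however the penalty varies. This is what permits adaptive penalties.

### 4.2. Adapting the penalty parameter

Our results hold for each individual run, so $\rho_k$ may depend on the past iterates. For example, the residual balancing rule [14] used in [1] proposes a value in $\{\rho_k/2,\rho_k,2\rho_k\}$ for $\rho_{k+1}$. Choose $0<\kappa\le\rho_0$ and $\chi\ge1$, and project this proposal onto

$$\big[\rho_0+\kappa(k+1),\ \chi(\rho_0+\kappa(k+1))\big].$$

Then $\rho_{k+1}\le2\rho_k$, $\rho_k\ge\max(\rho_0,\kappa k)$ and $\sum_k1/\rho_k=\infty$. This rule is covered by Theorem 2, and by all parts of Theorem 1 when $\rho_0$ is large enough. The slope $\kappa$ can be arbitrarily small and the width $\chi$ arbitrarily large.

## 5. Convergence Analysis

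### 5.1. Assumptions and stationary points

**Assumption 1.**

- **(A1)** We have $\ell(T)=\sum_{i,j}\ell_{ij}(T_{ij})$, where each $\ell_{ij}:\mathbb R\to[0,+\infty]$ is continuous and not identically $+\infty$. On its open domain, $\ell_{ij}$ is real analytic except at finitely many *breakpoints*. On each side of a breakpoint, it agrees locally with a function that is analytic around that breakpoint. Its one-sided derivatives are bounded on each of its sublevel sets.
- **(A2)** We have $\mu,\varepsilon>0$, $\sum_k1/\rho_k=\infty$, and $\rho_{k+1}\le\nu\rho_k$ for a constant $\nu\ge1$.
- **(A3)** If $\ell$ takes the value $+\infty$, then $T^0=W^0H^0$ and $\ell(T^0)<\infty$. Otherwise the starting point is arbitrary.

Let $p$ be the total number of breakpoints of the functions $\ell_{ij}$. We call $\ell$ *piecewise $L$-smooth* if it is finite and $|\ell_{ij}''|\le L$ away from the breakpoints.

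The table lists the possible breakpoints of the twelve models for a data entry $x$. As usual, $x$ lies in the range of $f$, and $x_{\min}\ge0$ for MinMax with the KL loss.

| $f(t)$ | Frobenius | $\ell_1$ | KL |
|---|---|---|---|
| $\max(0,t)$ | $0$ | $0,\ x$ | $0$ if $x=0$ |
| $t^2$ | none | $\pm\sqrt x$ | none |
| $\min(x_{\max},\max(x_{\min},t))$ | $x_{\min},\ x_{\max}$ | $x_{\min},\ x,\ x_{\max}$ | $x_{\min},\ x_{\max}$ |
| $\lvert t\rvert$ | $0$ | $0,\ \pm x$ | $0$ if $x=0$ |

Each piece is a polynomial, possibly plus a logarithm. Each sublevel set is the union of a compact subset of the domain and of half-lines on which the loss is constant. A missing entry corresponds to $\ell_{ij}=0$. Hence (A1) holds in all cases, with $p\le3mn$. For the KL loss, positive factors and $T^0=W^0H^0$ satisfy (A3).

Eight models are piecewise $L$-smooth: the four $\ell_1$ models, the three Frobenius models other than the square, and MinMax with the KL loss when $x_{\min}>0$.

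Let $\partial\ell_{ij}(t)$ be the closed interval between the one-sided derivatives of $\ell_{ij}$ at $t$. The product $\partial\ell(T)$ of these intervals is the Clarke subdifferential [15]. On $\operatorname{dom}\ell$, it is locally bounded and has a closed graph. We call $(T,\Lambda)$ *admissible* if $T\in\operatorname{dom}\ell$ and $-\Lambda\in\partial\ell(T)$. For $Z=(W,H)$, let

$$G(Z,\Lambda)=\big(\mu W-\Lambda H^\top,\ \mu H-W^\top\Lambda\big).$$

The point $Z$ is *stationary*, with multiplier $\Lambda$, if $(WH,\Lambda)$ is admissible and $G(Z,\Lambda)=0$. For smooth $\ell$, this is the KKT system of [1]. We measure the violation of stationarity by

$$\operatorname{res}(Z)=\inf\big\{\|T-WH\|+\|G(Z,\Lambda)\|:\ (T,\Lambda)\text{ admissible}\big\}.$$

The two properties of $\partial\ell$ above give

$$Z_i\to Z\in\operatorname{dom}F,\quad \operatorname{res}(Z_i)\to0\quad\Longrightarrow\quad Z\text{ is stationary}.\tag{5}$$

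Note also that the sublevel sets of $F$ are compact subsets of the open set $\operatorname{dom}F$.

### 5.2. Sufficient decrease

We first bound the multipliers, using the global optimality of the $T$-update.

**Lemma 1 (Bounded multipliers).** *The pair $(T^k,\Lambda^k)$ is admissible for every $k\ge1$. If $F(Z^1),\dots,F(Z^k)\le v$, then $\|\Lambda^0\|,\dots,\|\Lambda^k\|$ are bounded by a constant that depends only on $\ell$, $v$ and $\Lambda^0$.*

*Proof.* Fix an entry, write $\phi=\ell_{ij}$, and use lower-case letters for the entries of the matrices. The number $t^{k+1}$ minimizes

$$\phi(t)+\frac{\eta_k}2\big(\lambda^k+\rho_k(t-a^{k+1})\big)^2.$$

First-order optimality gives $-\lambda^{k+1}\in\partial\phi(t^{k+1})$. Comparison with $t=a^{k+1}$ gives

$$\phi(t^{k+1})+\frac{\eta_k}2(\lambda^{k+1})^2\le\phi(a^{k+1})+\frac{\eta_k}2(\lambda^k)^2.$$

If $F(Z^{k+1})\le v$, then either $|\lambda^{k+1}|\le|\lambda^k|$ or $\phi(t^{k+1})\le v$. In the second case, (A1) bounds $|\lambda^{k+1}|$ in terms of $v$. The claim follows by induction. ∎

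For $B\ge1$, we call an index $k\ge1$ *$B$-regular* if:

- $\eta_k\le1$ and $\|Z^k\|,\|\Lambda^k\|,\|\Lambda^{k-1}\|\le B$;
- within distance $1/B$ of $A^k_{ij}$, each $\ell_{ij}$ is finite, its one-sided derivatives are bounded by $B$, and its derivative is $B$-Lipschitz between breakpoints.

By Lemma 1 and compactness, for each $v$ there is a $B$, independent of the penalties, such that

$$F(Z^1),\dots,F(Z^k)\le v\ \text{ and }\ \eta_k\le1\quad\Longrightarrow\quad k\text{ is }B\text{-regular}.\tag{6}$$

In the rest of this subsection, $C$, $1/c$, $K$ and the constants in $O(\cdot)$ are **bounded by polynomials in $B$**. These polynomials depend only on $\ell,\mu,\varepsilon,\nu$ and the dimensions. We will need this fact for Theorem 2.

Define the linear maps

$$\mathcal J_Z(U,V)=UH+WV,\qquad \mathcal M_Z(U,V)=\big(U[HH^\top],\ W^\top UH+[W^\top W]V\big).$$

Then $G(Z,\Lambda)=\mu Z-\mathcal J_Z^*\Lambda$. Since $\lambda_{\min}$ is Lipschitz, both maps are $C$-Lipschitz functions of $Z$ on the ball $\|Z\|\le B$. The inequality $|\langle UH,WV\rangle|\le\frac12\|UH\|^2+\frac12\|WV\|^2$ yields

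$$\big\langle(U,V),\mathcal M_Z(U,V)\big\rangle\ge\tfrac12\langle U,U[HH^\top]\rangle+\tfrac12\langle V,[W^\top W]V\rangle\ge\tfrac\varepsilon2\|(U,V)\|^2.$$

Therefore, on that ball,

$$\|\mathcal M_Z^{-1}\|\le2/\varepsilon,\qquad c\|g\|^2\le\langle g,\mathcal M_Z^{-1}g\rangle\le C\|g\|^2\quad\text{for all }g.\tag{7}$$

**Lemma 2 (One iteration).** *If $k$ is $B$-regular, then $R^k$, $D^k$, $\Delta Z^k$ and $\Delta A^k$ are $O(\eta_k)$, and*

$$\mathcal M_{Z^k}\Delta Z^k=\mathcal J_{Z^k}^*D^k-\mu\eta_kZ^k+O(\eta_k^2).$$

*Proof.* By (4) and (A2), $\|R^k\|\le2B\eta_{k-1}\le2B\nu\eta_k$, so $D^k=O(\eta_k)$. The coefficient matrices in (3) have inverses of operator norm at most $1/\varepsilon$. Thus $\Delta W^k$, then $\Delta H^k$, and then $\Delta A^k$ are $O(\eta_k)$. To obtain the expansion, drop the terms $\mu\eta_k\Delta W^k$ and $\mu\eta_k\Delta H^k$ from (3), and replace $W^{k+1}$ by $W^k$. Each change costs $O(\eta_k^2)$. ∎

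Let $\tau_k=\sum_{i<k}\eta_i$. A *window* is a set of consecutive indices $[a,b]$ with $a<b$. Its *steps* are $\eta_a,\dots,\eta_{b-1}$, and its *duration* is $\tau_b-\tau_a$. When we split a window, consecutive parts share an endpoint.

Each breakpoint $t_0$ of each $\ell_{ij}$ defines a sequence $u^k=T^k_{ij}-t_0$. One of these $p$ sequences is *inactive* on a window if it is positive throughout or negative throughout. Otherwise it is *active*. The *defect* of the window is

$$\operatorname{def}[a,b]=\sum_{u\text{ active on }[a,b]}\big(|u^a|+|u^b|\big).$$

On a window of $B$-regular indices, Lemma 2 and (4) give

$$|u^{k+1}-u^k|\le\|\Delta T^k\|\le\|\Delta A^k\|+\|R^k\|+\|R^{k+1}\|\le K\eta_k\qquad(a\le k<b).\tag{8}$$

The next lemma shows that a short window acts like one descent step, up to an error that involves its defect.

**Lemma 3 (Short windows).** *Let $[a,b]$ be a window of $B$-regular indices, with duration $h\le1/C$ and steps at most $\eta$. Set*

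$$\bar\Lambda=\frac1h\sum_{k=a}^{b-1}\eta_k\Lambda^{k+1},\qquad g=G(Z^a,\bar\Lambda),\qquad \xi=h^2+\eta+\operatorname{def}[a,b].$$

*Then*

$$Z^b-Z^a=-h\mathcal M_{Z^a}^{-1}g+O(\xi),\qquad F(Z^b)-F(Z^a)=-h\langle g,\mathcal M_{Z^a}^{-1}g\rangle+O(\xi).\tag{9}$$

*Moreover, some admissible pair $(\hat T,\hat\Lambda)$ satisfies $\|\hat T-A^a\|+\|\hat\Lambda-\bar\Lambda\|\le Ch$.*

*Proof.* For $k\in[a,b]$, the differences $Z^k-Z^a$, $A^k-A^a$ and $T^k-A^a$ are $O(h)$. In Lemma 2, we may therefore freeze the coefficients at $Z^a$, at a cost of $O(h\eta_k)$. Summing and using (4), we get

$$\mathcal M_{Z^a}(Z^b-Z^a)=-hg+\mathcal J_{Z^a}^*(R^a-R^b)+O(h^2).$$

Since $R^a$ and $R^b$ are $O(\eta)$, this proves the first part of (9).

Fix an entry, and let $I$ be the convex hull of $T^a_{ij},\dots,T^b_{ij}$. Its length is $O(h)$. As $h\le1/C$, the interval $I$ and the numbers $A^k_{ij}$ lie within $1/B$ of $A^a_{ij}$, and $I$ contains at most one breakpoint. Consider the error

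$$\ell_{ij}(T^b_{ij})-\ell_{ij}(T^a_{ij})+\bar\Lambda_{ij}(T^b_{ij}-T^a_{ij}).\tag{10}$$

*Case 1: $I$ contains no breakpoint.* Then $-\Lambda^k_{ij}=\ell_{ij}'(T^a_{ij})+O(h)$ for all $k\in[a,b]$, so (10) is $O(h^2)$. Put $\hat T_{ij}=T^a_{ij}$.

*Case 2: $I$ contains a breakpoint $t_0$.* The corresponding sequence $u$ is active. The absolute value of (10) is at most $2B|T^b_{ij}-T^a_{ij}|\le2B(|u^a|+|u^b|)$. Put $\hat T_{ij}=t_0$.

In both cases, every $-\Lambda^k_{ij}$ with $k\in[a,b]$ is within $O(h)$ of the interval $\partial\ell_{ij}(\hat T_{ij})$. By convexity, so is $-\bar\Lambda_{ij}$. Taking its projection onto this interval as $-\hat\Lambda_{ij}$ gives the required pair.

Finally, sum (10) over the entries, and replace $T^a,T^b$ by $A^a,A^b$ at a cost of $O(\eta)$. This gives

$$\ell(A^b)-\ell(A^a)=-\langle\bar\Lambda,A^b-A^a\rangle+O(\xi).$$

Since $A^b-A^a=\mathcal J_{Z^a}(Z^b-Z^a)+O(h^2)$, adding the regularizer yields $F(Z^b)-F(Z^a)=\langle g,Z^b-Z^a\rangle+O(\xi)$. The second part of (9) now follows from the first, because $\|g\|\le C$. ∎

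For an arbitrary window, the defect can be of order $h$, which would cancel the decrease in (9). The key step is to choose the windows according to the trajectory.

We will use a simple count. Suppose a window has duration at most $h$ and steps at most $h'$. Cutting it greedily into longest possible parts of duration at most $h'$ produces at most $2h/h'+1$ parts, because any two consecutive parts together last longer than $h'$.

**Lemma 4 (Windows with small total defect).** *Let $s\ge0$ be an integer and let $0<\delta\le1$. Consider a window on which (8) holds, with duration at most $h$, steps at most $\delta^sh$, and at most $s$ active sequences. It can be split into at most $(6/\delta)^s$ windows whose defects sum to at most $6^sK\delta h$.*

*Proof.* We use induction on $s$. For $s=0$, the defect is zero and no splitting is needed.

Let $s\ge1$ and $h'=\delta h$. Call an index $k$ of the window *central* if $|u^k|\le Kh'$ for every active sequence $u$. If there are at least two central indices, keep the window from the first to the last of them as a single part. Its defect is at most $2sKh'$.

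What remains is the portion up to the first central index and the portion from the last one onward, or the whole window if there is no central index. Cut these portions greedily into windows of duration at most $h'$. There are at most $2/\delta+2\le4/\delta$ of them.

Each of these windows contains a noncentral index. At that index, some originally active sequence satisfies $|u^k|>Kh'$, and by (8) it is inactive on the smaller window. Sequences that were inactive remain so. Each smaller window thus has at most $s-1$ active sequences, and its steps are at most $\delta^{s-1}h'$. We apply the induction hypothesis to it.

The total number of parts is at most $1+(4/\delta)(6/\delta)^{s-1}\le(6/\delta)^s$. The total defect is at most

$$2sKh'+\frac4\delta\,6^{s-1}K\delta h'=(2s+4\cdot6^{s-1})K\delta h\le6^sK\delta h.\qquad∎$$

**Lemma 5 (Sufficient decrease).** *Let $0<\delta\le1/C$. Let $[a,b]$ be a window of $B$-regular indices, with duration at most $2$ and steps at most $\delta^{p+2}$. There is a number $\Gamma\in[0,C]$ such that:*

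*(a) $F(Z^b)\le F(Z^a)-c\Gamma^2+C\delta$.*

*(b) For all $k\in[a,b]$,*

$$\|Z^k-Z^a\|\le C(\Gamma+\delta),\qquad -C(\Gamma^2+\delta)\le F(Z^k)-F(Z^a)\le C\delta.$$

*(c) If the duration is at least $1$, then some $\hat k\in[a,b]$ and some admissible pair $(\hat T,\hat\Lambda)$ satisfy*

$$\|\hat T-A^{\hat k}\|\le C\delta,\qquad \|G(Z^{\hat k},\hat\Lambda)\|\le\Gamma+C\delta.$$

*In that case, $\operatorname{res}(Z^k)\le C(\Gamma+\delta)$ for all $k\in[a,b]$.*

*Proof.* Cut $[a,b]$ into at most $5/\delta$ windows of duration at most $\delta$. Apply Lemma 4 to each of them, with $s=p$ and $h=\delta$. We obtain $O(\delta^{-p-1})$ parts, with total defect $O(\delta)$. Let $h_i$, $g_i$ and $\xi_i$ be the quantities of Lemma 3 for the $i$th part, with $\eta=\delta^{p+2}$. Then

$$\sum_i\xi_i\le2\delta+O(\delta^{-p-1})\,\delta^{p+2}+O(\delta)=O(\delta).$$

Define $\Gamma^2=\sum_ih_i\|g_i\|^2$. Then $\Gamma\le C$ and $\sum_ih_i\|g_i\|\le\sqrt2\,\Gamma$. Summing (9) and using (7) proves (a), and proves (b) when $k$ is an endpoint of a part. Within a part, $Z^k$ and $F(Z^k)$ vary by $O(\delta)$, so (b) holds for all $k$.

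If $\sum_ih_i\ge1$, some part has $\|g_i\|\le\Gamma$. Take its first index as $\hat k$, together with the pair given by Lemma 3. Since $\|\hat\Lambda\|\le C$, part (b) shows that the same pair gives the stated bound on $\operatorname{res}(Z^k)$ for every $k\in[a,b]$. ∎

### 5.3. Stationary values and boundedness of the iterates

We use the gradient inequality of Łojasiewicz [16]: if $\Phi$ is real analytic near $\bar y$, there are $C>0$ and $\theta\in[1/2,1)$ such that $|\Phi(y)-\Phi(\bar y)|^\theta\le C\|\nabla\Phi(y)\|$ for all $y$ near $\bar y$. We apply it to the Lagrangian, whose pieces are analytic.

**Lemma 6 (Łojasiewicz inequality with an infeasibility term).** *For each $\bar Z\in\operatorname{dom}F$, there are $\omega,C>0$ and $\theta\in[1/2,1)$ such that*

$$|F(Z)-F(\bar Z)|\le C\big(\|G(Z,\Lambda)\|^{1/\theta}+\|T-WH\|\big)\tag{11}$$

*whenever $(T,\Lambda)$ is admissible and $\|Z-\bar Z\|+\|T-WH\|\le\omega$. The exponent $\theta$ can be increased within $[1/2,1)$ by changing $C$. Moreover, $F$ takes finitely many values at the stationary points of any compact subset of $\operatorname{dom}F$.*

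*Proof.* Let $\bar T=\bar W\bar H$. For small $\omega$, the matrix $T$ is close to $\bar T$, so $\|\Lambda\|\le K_0$ for a constant $K_0$. For each entry, choose a function $\phi_{ij}$ as follows.

- If $\bar T_{ij}$ is not a breakpoint, let $\phi_{ij}=\ell_{ij}$.
- If $\bar T_{ij}$ is a breakpoint and $T_{ij}\ne\bar T_{ij}$, let $\phi_{ij}$ be the analytic extension of the piece on the side of $T_{ij}$.
- If $T_{ij}=\bar T_{ij}$ is a breakpoint, freeze this entry and let $\phi_{ij}$ be the constant $\ell_{ij}(\bar T_{ij})$.

There are finitely many such patterns. For each of them, consider

$$\Phi(Z,T,\Lambda)=\sum_{i,j}\phi_{ij}(T_{ij})+\langle\Lambda,T-WH\rangle+\frac\mu2\|Z\|^2$$

as a function of $Z$, $\Lambda$ and the entries of $T$ that are not frozen. It is analytic near the compact set $\{(\bar Z,\bar T)\}\times\{\|\Lambda\|\le K_0\}$, and it equals $F(\bar Z)$ on this set. By the gradient inequality and a finite covering,

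$$|\Phi-F(\bar Z)|\le C\|\nabla\Phi\|^{1/\theta}$$

on a neighborhood of this set, with $C$ and $\theta$ common to all patterns.

At the given point and for its own pattern, $\nabla_Z\Phi=G(Z,\Lambda)$ and $\nabla_\Lambda\Phi=T-WH$. The derivatives in the free entries of $T$ vanish by admissibility. Also $|\Phi-F(Z)|\le C\|T-WH\|$, since $\ell$ is Lipschitz near $\bar T$. This proves (11). The exponent can be increased because $G$ is bounded at the points considered.

If $Z$ is stationary and close to $\bar Z$, then (11) with $T=WH$ gives $F(Z)=F(\bar Z)$. A finite covering proves the last claim. ∎

We now group the iterations into *epochs* $[k_j,k_{j+1}]$. Set $k_1=1$, and let $k_{j+1}$ be the first index with $\tau_{k_{j+1}}-\tau_{k_j}\ge1$. It exists by (A2). An epoch whose steps are at most $1$ has duration in $[1,2]$. We write $F_j=F(Z^{k_j})$.

**Lemma 7 (Boundedness).** *Let $v_0<v_1$. There is a threshold $\bar\rho\ge1$ such that, if $F(Z^1)\le v_0$ and $\rho_k\ge\bar\rho$ for all $k$, then $F(Z^k)\le v_1$ for all $k\ge1$. It depends only on $v_0,v_1,\ell,\mu,\varepsilon,\nu,r$ and $\Lambda^0$.*

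*Proof.* Take $B$ from (6) for the level $v_1$. By Lemma 6, we can choose $v\ge v_0$ and $\omega>0$ such that $v+2\omega\le v_1$ and $[v,v+\omega]$ contains no stationary value. By (5) and compactness, $\operatorname{res}\ge\sigma$ on $\{v\le F\le v+\omega\}$ for some $\sigma>0$. Let $\delta=\bar\rho^{-1/(p+2)}$, which we take small in terms of $B$, $\omega$ and $\sigma$.

We show by induction on $j$ that $F_j\le v+\omega$ and that $F(Z^k)\le v_1$ for $1\le k\le k_j$. This holds for $j=1$. Assume it for $j$.

Let $k_j\le k<k_{j+1}$, and suppose that $F\le v_1$ up to index $k$. The indices up to $k$ are then $B$-regular. Lemma 5(b) gives $F(Z^k)\le F_j+C\delta$, which is trivial when $k=k_j$. Lemma 2 gives $\|\Delta Z^k\|+\|\Delta A^k\|\le C\delta\le1/B$. Hence $F(Z^{k+1})\le F_j+C\delta\le v_1$. By induction on $k$, the bound $v_1$ holds throughout the epoch, and Lemma 5 applies to the whole epoch.

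If $F_j<v$, then $F_{j+1}\le v+C\delta\le v+\omega$. If $F_j\ge v$, then Lemma 5(c) gives $\Gamma\ge\sigma/C-\delta$. For small $\delta$, Lemma 5(a) then gives $F_{j+1}\le F_j\le v+\omega$. ∎

### 5.4. Convergence of ADMM to a stationary point

**Theorem 1.** *Let Assumption 1 hold. There are constants $\bar\rho$ and $C$, depending only on $\ell,\mu,\varepsilon,\nu$ and the starting point, such that every run of (2) with $\rho_{\min}:=\inf_k\rho_k\ge\bar\rho$ has the following properties.*

*(i) The sequence $(W^k,H^k,T^k,\Lambda^k)$ is bounded, and $\|T^{k+1}-W^{k+1}H^{k+1}\|\le C/\rho_k$.*

*(ii) For every $N\ge1$,*

$$\min_{1\le k\le N}\operatorname{res}(W^k,H^k)^2\le C\Big(\frac1{\tau_N}+\rho_{\min}^{-1/(p+2)}\Big).$$

*(iii) If $\rho_k\to\infty$, then $F(W^k,H^k)$ converges and every limit point of $(W^k,H^k)$ is stationary.*

*(iv) Suppose that $\rho_k\ge\kappa k^q$ for some $\kappa>0$ and $q>\frac{2p+4}{2p+5}$, for instance $q=1$. Then*

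$$(W^k,H^k,T^k)\to(W^\star,H^\star,W^\star H^\star),$$

*where $Z^\star=(W^\star,H^\star)$ is stationary, and $\|Z^k-Z^\star\|=O(\tau_k^{-\alpha})$ for some $\alpha>0$. Every limit point of the averages $\bar\Lambda^N=\tau_N^{-1}\sum_{k<N}\eta_k\Lambda^{k+1}$ is a multiplier for $Z^\star$.*

For example, for large $N$, running $N$ iterations with the constant penalty $N^{(p+2)/(p+3)}$ produces an iterate with residual $O(N^{-1/(2p+6)})$.

*Proof.* (i) By (3), $Z^1$ stays in a bounded set as $\rho_0$ ranges over $[1,\infty)$. If $R^0=0$, then $\Delta Z^0=O(\eta_0)$. In both cases of (A3), there is therefore a $v_0$ such that $F(Z^1)\le v_0$ for all large $\rho_0$. Lemma 7 with $v_1=v_0+1$ keeps the sequence $Z^k$ in a compact subset of $\operatorname{dom}F$. By (6), all indices $k\ge1$ are $B$-regular for a single $B$. Claim (i) now follows from (4).

(ii) Let $\delta=\rho_{\min}^{-1/(p+2)}$, and let $\Gamma_j$ be given by Lemma 5 for epoch $j$. Suppose that exactly $J\ge1$ epochs end by index $N$. Then $\tau_N\le2J+3\le5J$. Summing Lemma 5(a) and using $F\ge0$ gives

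$$c\sum_{j\le J}\Gamma_j^2\le v_0+CJ\delta.$$

Apply Lemma 5(c) to the epoch with the smallest $\Gamma_j$. If no epoch has ended, then $\tau_N\le3$, and the claim holds because $\operatorname{res}(Z^1)\le C$.

The proofs of (iii) and (iv) will use the threshold $\bar\rho$ only through the following consequence:

$$\text{the sequence }Z^k\text{ stays in a compact subset }\mathcal K\text{ of }\operatorname{dom}F.\tag{12}$$

Under (12), Lemma 1 and $\rho_k\to\infty$ show that all large indices are $B$-regular for a single $B$. From now on, constants may depend on the run.

(iii) Let $\delta_j=\max_{k_j\le k<k_{j+1}}\eta_k^{1/(p+2)}$, which tends to zero. For large $j$, Lemma 5 gives numbers $\Gamma_j$ and a constant $C_*>0$ with

$$F_{j+1}\le F_j-c\Gamma_j^2+C_*\delta_j.\tag{13}$$

Suppose that $\liminf F_j<\limsup F_j$. By Lemma 6, we can choose $w$ strictly between these limits that is not the value of a stationary point in $\mathcal K$. There are infinitely many $j$ with $F_j\le w<F_{j+1}$. Along them, (13) forces $F_j\to w$ and $\Gamma_j\to0$. By Lemma 5(c) and (5), a limit point of the corresponding $Z^{k_j}$ is stationary and has value $w$. This is a contradiction.

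Hence $F_j$ converges to some $F^\star$, and (13) gives $\Gamma_j\to0$. By Lemma 5(b) and (c), $F(Z^k)\to F^\star$ and $\operatorname{res}(Z^k)\to0$. We conclude with (5).

(iv) We use the finite-length argument of [17], adding the tail of the errors to the objective as in [12, 18].

*Size of the errors.* We may decrease $q$ so that $\frac{2p+4}{2p+5}<q<1$. Then $j-1\le\tau_{k_j}\le Ck_j^{1-q}$, so

$$\delta_j\le Cj^{-\gamma},\qquad \gamma=\frac q{(1-q)(p+2)}>2.$$

Define

$$E_j=C_*\sum_{i\ge j}\delta_i=O(j^{1-\gamma}),\qquad V_j=F_j-F^\star+E_j.$$

For large $j$, (13) gives $V_j-V_{j+1}\ge c\Gamma_j^2$. Since $V_j\to0$, we also have $V_j\ge0$.

*Łojasiewicz step.* The limit points of $Z^k$ form a compact set on which $F=F^\star$. Cover it by finitely many of the open balls of radius $\omega/2$ given by Lemma 6 at its points. Choose a common exponent $\theta\in[1/2,1)$, large enough that $(\gamma-1)\theta>1$. For large $j$, inequality (11) applies to the index $\hat k$ and the pair of Lemma 5(c). It gives

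$$|F(Z^{\hat k})-F^\star|\le C\big(\Gamma_j^{1/\theta}+\delta_j\big).$$

By Lemma 5(b) and $1/\theta\le2$, a bound of the same form holds for $|F_j-F^\star|$. Consequently,

$$V_j^\theta\le C\big(\Gamma_j+E_j^\theta\big).\tag{14}$$

*Summation.* If $\Gamma_j>E_j^\theta$, then $V_j>0$, and concavity together with (14) gives

$$V_j^{1-\theta}-V_{j+1}^{1-\theta}\ge(1-\theta)V_j^{-\theta}c\,\Gamma_j^2\ge\Gamma_j/C.$$

Therefore, for large $j$,

$$\sum_{i\ge j}\Gamma_i\le CV_j^{1-\theta}+\sum_{i\ge j}E_i^\theta<\infty.\tag{15}$$

By Lemma 5(b), the diameters of the epochs are summable. So $Z^k$ converges, and its limit $Z^\star$ is stationary by (iii). Since $R^k\to0$, we get $T^k\to W^\star H^\star$.

*Rate.* As $\sum_i\Gamma_i^2<\infty$, some $i\in[j,2j]$ has $\Gamma_i^2\le C/j$. By (14), $V_{2j}^\theta\le V_i^\theta\le Cj^{-1/2}$. Thus (15) shows that $\sum_{i\ge j}(\Gamma_i+\delta_i)=O(j^{-\alpha})$ for some $\alpha>0$. Up to a constant, this sum bounds $\|Z^k-Z^\star\|$ on epoch $j$, where $\tau_k\le Cj$.

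*Multipliers.* Lemma 2 now reads $\mathcal M_{Z^\star}\Delta Z^k=\mathcal J_{Z^\star}^*D^k-\mu\eta_kZ^\star+o(\eta_k)$. Sum over $k<N$, use (4), and divide by $\tau_N\to\infty$. This gives $G(Z^\star,\bar\Lambda^N)\to0$. The distance from $-\Lambda^k$ to the compact convex set $\partial\ell(W^\star H^\star)$ tends to zero, so the same holds for $-\bar\Lambda^N$. ∎

The threshold $\bar\rho$ depends on the starting point. For the direct nonsmooth analogue of the assumption in [1], no threshold is needed.

**Theorem 2.** *Let (A1) and (A2) hold, let $\ell$ be piecewise $L$-smooth, and let $\rho_k\ge\kappa k$ for some $\kappa>0$. Then the conclusions of Theorem 1(iii) and (iv) hold from every starting point.*

*Proof.* It suffices to prove (12). We first show that the iterates grow at most linearly in $\tau_k$, by adapting the Lagrangian estimates of [1].

Let $\Theta$ be the sum of the absolute jumps of the derivatives $\ell_{ij}'$ at all breakpoints. For admissible pairs $(T,\Lambda)$ and $(T',\Lambda')$, entrywise estimates give

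$$\begin{aligned}
\|\Lambda'-\Lambda\|&\le L\|T'-T\|+\Theta,\\
|\ell(T')-\ell(T)+\langle\Lambda,T'-T\rangle|&\le\tfrac L2\|T'-T\|^2+\Theta\|T'-T\|.
\end{aligned}\tag{16}$$

Let $\widetilde L^k=\widetilde L_{\rho_k}(W^k,H^k,T^k,\Lambda^k)$ and $s=\|\Delta T^k\|$, with $k\ge1$. The factor updates do not increase the augmented Lagrangian. The $T$-update decreases it by

$$\ell(T^k)-\ell(T^{k+1})+\langle\Lambda^{k+1},T^k-T^{k+1}\rangle+\tfrac{\rho_k}2s^2\ \ge\ \tfrac{\rho_k-L}2s^2-\Theta s.$$

The updates of the multiplier and of the penalty together increase it by at most

$$\tfrac{\nu+1}2\eta_k\|\Delta\Lambda^k\|^2\le(\nu+1)\eta_k(L^2s^2+\Theta^2).$$

For all large $k$, it follows that

$$\widetilde L^{k+1}-\widetilde L^k\le-\tfrac{\rho_k}4s^2+\Theta s+(\nu+1)\Theta^2\eta_k\le(\nu+2)\Theta^2\eta_k.$$

Hence $\widetilde L^k\le C(1+\tau_k)$. Once $\rho_k\ge L+4$, the second line of (16) also gives

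$$\widetilde L^k\ge F(Z^k)+\tfrac{\rho_k-L}2\|R^k\|^2-\Theta\|R^k\|\ge F(Z^k)+\|R^k\|^2-\Theta^2.$$

So $\|Z^k\|^2$ and $\|R^k\|^2$ are $O(1+\tau_k)$. The same bound follows for $\|T^k\|$ and, by (16), for $\|\Lambda^k\|$. For large $j$, the indices of epoch $j$ are therefore $B_j$-regular with $B_j=O(j)$.

On the other hand, $j-1\le\tau_{k_j}\le C+\kappa^{-1}\log k_j$, so $\delta_j=O(e^{-\kappa j/(p+2)})$. The constants of Lemma 5 are polynomial in $B_j$. The lemma thus applies to every late epoch, and gives

$$\max_{k_j\le k\le k_{j+1}}F(Z^k)\le F_j+Cj^{C}e^{-\kappa j/(p+2)}.$$

These errors are summable. Hence $F(Z^k)$ is bounded, which proves (12). ∎

**Corollary 1 (No safeguard).** *Take $\varepsilon=0$ in (2), and keep the other assumptions.*

*(a) Theorem 1 remains true if $T^0=W^0H^0$ and*

$$F(W^0,H^0)<\inf\{F(W,H):\operatorname{rank}(WH)<r\}.$$

*(b) Theorem 2 remains true for every run along which the singular values $\sigma_r(W^k)$ and $\sigma_r(H^k)$ are eventually bounded away from zero.*

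*Proof.* (a) Choose $v_0<v_1$ strictly between the two sides of the inequality. On the compact set $\{F\le v_1\}$, both factors have rank $r$. Their Gram matrices are therefore at least $\varepsilon_0I$ there, for some $\varepsilon_0>0$. Consider (2) with tolerance $\varepsilon_0$. For large $\bar\rho$ we have $F(Z^1)\le v_0$, and Lemma 7 keeps every run in $\{F\le v_1\}$. All proximal weights vanish, so the iterations with tolerances $\varepsilon_0$ and $0$ have the same runs.

(b) From some index on, the run is also a run of (2) with a small positive tolerance. Apply Theorem 2 from that index. ∎

**Remark.** Analyticity is used only through Lemma 6. If the pieces of a finite $\ell$ merely have $L$-Lipschitz derivatives, the proof of Theorem 2 still gives (12). Then (13) gives $\sum_j\Gamma_j^2<\infty$, so all limit points are stationary. Likewise, when $\varepsilon>0$, the condition $\mu>0$ is used only to obtain (12). Parts (iii) and (iv) of Theorem 1 therefore also hold for the unregularized problem, for every run that satisfies (12).

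### 5.5. Necessity of the conditions on the penalty

**Proposition 1.**

*(a) Consider the modulus model with the $\ell_1$ loss, with $r=1$, $0<\mu\le1$, any $\varepsilon\ge0$, and*

$$X=\begin{pmatrix}1&1&1\\ \zeta&1&1\\ \zeta&1&1\end{pmatrix},\qquad 0\le\zeta<\tfrac14.$$

*There is a starting point with $T^0=W^0H^0$ such that, whenever $\zeta<1/\rho_k\le1/4$ for all $k$,*

$$Z^k=Z^0,\qquad \|\Delta\Lambda^k\|=4,\qquad \|T^{k+1}-W^{k+1}H^{k+1}\|=4/\rho_k\qquad\text{for all }k.$$

*If $\zeta>0$, the point $Z^0$ is not stationary. If $\zeta=0$, the run has an infeasible limit point unless $\rho_k\to\infty$.*

*(b) Let (A1) hold, with $\mu,\varepsilon>0$ and $\rho_{k+1}\le\nu\rho_k$, but suppose that $\sum_k1/\rho_k<\infty$. Start at a nonstationary point $Z^0\in\operatorname{dom}F$, with $T^0=W^0H^0$. If all penalties are multiplied by a large enough constant, no limit point of $Z^k$ is stationary.*

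*Proof.* (a) Let $w=\big(3/(1+2\zeta^2)\big)^{1/4}$, and take $W^0=w(1,\zeta,\zeta)^\top$ and $H^0=w^{-1}(1,1,1)$. Define

$$\Lambda_c=\mu\begin{pmatrix}w^2-2w^{-2}&w^{-2}&w^{-2}\\ \zeta w^2&0&0\\ \zeta w^2&0&0\end{pmatrix},\qquad P=\begin{pmatrix}0&0&0\\0&1&-1\\0&-1&1\end{pmatrix},$$

and let $\Lambda^0=\Lambda_c+P$. Since $8/3<w^4\le3$, the entries of $\Lambda_c$ lie in $[0,1)$. Direct computation gives

$$G(Z^0,\Lambda_c)=0,\qquad PH^{0\top}=0,\qquad W^{0\top}P=0.$$

Suppose that $Z^k=Z^0$, that $\Lambda^k=\Lambda_c+(-1)^kP$, and that $R^k$ is a multiple of $P$. This holds for $k=0$. The right-hand sides of (3) then vanish in turn, so $Z^{k+1}=Z^0$.

Each entry of $T^{k+1}$ minimizes $|X_{ij}-|t||+\frac{\rho_k}2(t-y)^2$, where $y=A^0_{ij}-\eta_k\Lambda^k_{ij}$. The loss is even. So for $y\ne0$, the minimizer lies on the closed half-line containing $y$, where the objective is strictly convex.

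- In the first row and column, $A^0_{ij}=X_{ij}$ and $|y-X_{ij}|\le\eta_k$. Moreover, either $y>0$ or $y=X_{ij}=0$. The minimizer is $X_{ij}$.
- In the lower right block, $y=\zeta-\eta_k\Lambda^k_{ij}$ has the sign of $-\Lambda^k_{ij}$, and $|y|+\eta_k<1$. The minimizer is $\zeta-2\eta_k\Lambda^k_{ij}$.

Thus $R^{k+1}=-2\eta_k(-1)^kP$ and $\Lambda^{k+1}=\Lambda_c+(-1)^{k+1}P$. This completes the induction and gives the stated norms.

Let $\zeta>0$. A multiplier for $Z^0$ would have $\Lambda_{22}=\Lambda_{23}=1$ and $\Lambda_{21}\ge-1$, so its second row would sum to at least $1$. But $\Lambda H^{0\top}=\mu W^0$ requires this sum to equal $\mu\zeta w^2<1$. Hence $Z^0$ is not stationary.

(b) By (5), some closed ball around $Z^0$ contains no stationary point and lies in $\{F\le F(Z^0)+1\}$. By (3), $\Delta Z^0=O(\eta_0)$. As long as the iterates stay in this ball, (6) and Lemma 2 give $\|\Delta Z^k\|\le C\eta_k$, with $C$ independent of the penalties. After rescaling, $C\sum_k\eta_k$ is smaller than the radius. The iterates then never leave the ball. ∎

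## 6. Conclusion

We extended the convergence theory of ADMM for NMDs from Lipschitz smooth objectives with a fixed penalty to all twelve models of [1] with adaptive penalties. We also strengthened subsequential convergence to convergence of the whole primal sequence. For a guarantee that covers all these models, the penalty must tend to infinity while its reciprocals remain nonsummable. Clipping residual balancing to a linearly growing interval meets both requirements.

Some limitations remain. We have not shown that the safeguard can be removed when the factors lose rank. The threshold in Theorem 1 is not explicit, and the exponents in parts (ii) and (iv) depend on the number of breakpoints; we do not claim that they are optimal. Finally, stationarity is meant in the sense of the Clarke KKT system, which does not imply local optimality.
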